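# SHARP k-GRID CRITERIA FOR THE CONVERGENCE OF THE MULTIGRID W-CYCLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the W-cycle for symmetric positive definite linear systems. Pre- and postsmoothing are adjoint to each other and do not increase the energy norm, and the coarse grid matrices need not be Galerkin. Notay proved that the W-cycle converges uniformly if the two-grid convergence factor is uniformly bounded by some $\sigma<1/2$. We show that this is the first of an infinite sequence of criteria. Let $\sigma_k$ be the supremum, over all levels, of the convergence factors of the W-cycles that use at most $k+1$ consecutive grids. Then the W-cycle converges uniformly if $\sigma_k<\theta_k$, where $\theta_1=1/2$, $\theta_2=5/8$, and $\theta_{k+1}=(1+\theta_k^2)/2$. Each threshold is best possible, and $\theta_k$ tends to 1. When the two-grid methods converge uniformly, it is also necessary for uniform convergence that the criterion hold for some $k$. We obtain the best possible bound on the multigrid convergence factor in terms of $\sigma_k$ for three grids with arbitrary coarse grid matrices, and for any number of grids with Galerkin matrices.

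**Key words.** multigrid, W-cycle, three-grid analysis, convergence analysis, sharp bounds

**AMS subject classifications.** 65F10, 65N55

## 1. Introduction.

This paper deals with the multigrid solution of a symmetric positive definite (SPD) system $A\mathbf u=\mathbf b$. The method is specified by a finite or infinite hierarchy of levels $\ell=0,1,\dots$, of which level 0 is the coarsest.

- Level $\ell$ carries an $n_\ell\times n_\ell$ SPD matrix $A_\ell$. No relation is assumed between the matrices on different levels.
- For $\ell\ge1$, the prolongation is an $n_\ell\times n_{\ell-1}$ matrix $p_\ell$, and the restriction is $p_\ell^T$.
- For $\ell\geq 1$, one performs $\nu_\ell$ presmoothing steps with $R_\ell$ and $\nu_\ell$ postsmoothing steps with $R_\ell^T$. We assume that, in the energy norm,¹

$$\|(I-R_\ell A_\ell)^{\nu_\ell}\|_{A_\ell}\le1. \tag{1.1}$$

¹ The assumption stated in [9] is $\rho(I-R_\ell A_\ell)<1$, where $\rho(\cdot)$ is the spectral radius. What the proof there uses is (1.1) with strict inequality. These two conditions are equivalent when $R_\ell$ is symmetric.

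Let $T_j^{(\ell)}$ be the iteration matrix of the W-cycle that starts on level $\ell$ and solves exactly on level $\ell-j$. Thus $T_0^{(\ell)}=0$ and, for $1\le j\le\ell$,

$$T_j^{(\ell)}=(I-R_\ell^TA_\ell)^{\nu_\ell}\Big(I-p_\ell\big(I-(T_{j-1}^{(\ell-1)})^2\big)A_{\ell-1}^{-1}p_\ell^TA_\ell\Big)(I-R_\ell A_\ell)^{\nu_\ell}. \tag{1.2}$$

The two-grid method is $T_{\rm TG}^{(\ell)}=T_1^{(\ell)}$ and the multigrid method is $T_{\rm MG}^{(\ell)}=T_\ell^{(\ell)}$. Put

$$\sigma_k=\sup_\ell\ \max_{j\le\min(k,\ell)}\rho\big(T_j^{(\ell)}\big),\qquad \sigma_{\rm MG}=\sup_\ell\rho\big(T_{\rm MG}^{(\ell)}\big).$$

The W-cycle *converges uniformly* if $\sigma_{\rm MG}<1$. All our estimates are explicit, so the suprema may also range over a family of hierarchies. We further need

$$\mu=\sup_{\ell\ge1}\ \max\big(0,\,-\lambda_{\min}(T_{\rm TG}^{(\ell)})\big)\ \le\ \sigma_1,$$

which measures overcorrection. One has $\mu=0$ for Galerkin matrices $A_{\ell-1}=p_\ell^TA_\ell p_\ell$, and more generally when all the matrices $A_{\ell-1}-p_\ell^TA_\ell p_\ell$ are positive semidefinite.

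Notay [9, Thm. 3.1] proved that

$$\sigma_1<\tfrac12\quad\Longrightarrow\quad\sigma_{\rm MG}\le\frac{\sigma_1}{1-\sigma_1}. \tag{1.3}$$

This result says nothing once $\sigma_1\ge1/2$, although the W-cycle may still converge uniformly. We show that the threshold $1/2$ can be raised as close to 1 as desired by examining a few more grids. For $0\le r\le1$, define

$$\zeta_0(r)=0,\qquad\zeta_{k+1}(r)=\frac{r+\zeta_k(r)^2}{1+r},\qquad\theta_k=\zeta_k(1), \tag{1.4}$$

so that $\theta_1=1/2$, $\theta_2=5/8$, $\theta_3=89/128$, and $1-\theta_k\sim2/k$. Our main result (Theorem 3.1) is that, for every $k\ge1$ and any coarse grid matrices,

$$\sigma_k<\theta_k\quad\Longrightarrow\quad\sigma_{\rm MG}<1. \tag{1.5}$$

More precisely, for $0<r<1$,

$$\sigma_k\le\zeta_k(r)\quad\Longrightarrow\quad\sigma_{\rm MG}\le r \tag{1.6}$$

holds in each of the following cases:

- **(a)** $k\le2$;
- **(b)** $\mu=0$;
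- **(c)** $\sigma_k\le\psi(r)$, where $\psi(r)=2-r-2\sqrt{(1-r)/(1+r)}$.

Since $\zeta_1(r)=r/(1+r)$, the case $k=1$ is (1.3). For a given $k$, condition (c) follows from $\sigma_k\le\zeta_k(r)$ when $r$ is close to 1. Neither $\theta_k$ nor the bound in (1.6) can be improved, even for Galerkin matrices (Theorem 3.2), and (1.6) can fail outside the three cases.

The criteria (1.5) are moreover complete: if $\sigma_1<1$ and the W-cycle converges uniformly, then $\sigma_k<\theta_k$ for all large $k$ (Theorem 3.3). We also give a companion criterion in terms of V-cycles on $k+1$ grids (Theorem 3.4).

Before [9], the algebraic theory of the W-cycle consisted of a perturbation argument that needs a smaller two-grid factor (see [4] and [11, Thm. 3.2.1]) and of Braess's analysis for Galerkin matrices [2, Chap. V]. The closest later work is that of Xu and Zhang [15, 16], who sharpened the inexact two-grid estimates of [9] with additional spectral information on the smoother. All these analyses proceed one level at a time. Two-grid factors above $1/2$ can also be handled by changing the algorithm, through polynomial, Krylov or momentum acceleration [5, 8, 10, 12]. Here the W-cycle is left as it is. Conditions for passing from two grids to the V-cycle are studied in [7].

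Convergence factors on more than two grids are familiar in practice. Three-grid Fourier analysis [13] was developed to evaluate the coarse grid correction more accurately. To our knowledge, however, no threshold was known that turns a three-grid bound above $1/2$ into a bound for any number of levels. The form of (1.5) was suggested by the finite-size criteria for spectral gaps of quantum spin chains due to Knabe [6] and to Gosset and Mozgunov [3]. The proofs are unrelated.

Section 2 compares a $(k+1)$-grid cycle with a perturbed one. Section 3 draws the consequences for multigrid and compares them with earlier results.

## 2. Perturbed (k+1)-grid methods.

From now on, every iteration matrix $T$ on level $\ell$ is replaced by the similar matrix $A_\ell^{1/2}TA_\ell^{-1/2}$, for which we keep the same symbol. For symmetric matrices, $X\le Y$ means that $Y-X$ is positive semidefinite. Let

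$$S_\ell=A_\ell^{1/2}(I-R_\ell A_\ell)^{\nu_\ell}A_\ell^{-1/2},\qquad P_\ell=A_\ell^{1/2}p_\ell A_{\ell-1}^{-1/2},$$

$$F_\ell(H)=I-S_\ell^TS_\ell+S_\ell^TP_\ell HP_\ell^TS_\ell .$$

Then (1.2) reads

$$I-T_j^{(\ell)}=F_\ell\big(I-(T_{j-1}^{(\ell-1)})^2\big). \tag{2.1}$$

In particular, all iteration matrices are symmetric, and $F_\ell(I)=I-T_{\rm TG}^{(\ell)}$.

Part (i) of the first lemma is a restatement of [9, Thm. 2.2] for two arbitrary coarse grid solvers.

**LEMMA 2.1.** *Let $H$, $H'$ and $E$ be symmetric.*

(i) *If $H'\le tH$ with $t\ge1$, then $F_\ell(H')\le tF_\ell(H)$.*

(ii) *$I-F_\ell(I-E^2)\ge T_{\rm TG}^{(\ell)}\ge-\mu I$.*

(iii) *If $\sigma_1<1$, the eigenvalues of every $T_j^{(\ell)}$ lie in $[-\mu,1)$.*

*Proof.* One has

$$tF_\ell(H)-F_\ell(H')=(t-1)(I-S_\ell^TS_\ell)+S_\ell^TP_\ell(tH-H')P_\ell^TS_\ell,$$

and $S_\ell^TS_\ell\le I$ by (1.1). This gives (i), and (ii) is the case $t=1$, $H=I$, $H'=I-E^2$. If $\rho(E)<1$, then $I\le t(I-E^2)$ for some $t\ge1$. When $\sigma_1<1$, the matrix $F_\ell(I)$ is SPD, so $F_\ell(I-E^2)$ is SPD by (i). Since $\mu<1$, (iii) follows by induction on $j$. □

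We want to carry a comparison between two cycles through several levels. Lemma 2.1 handles $F_\ell$. The difficulty is the square in (2.1), since squaring does not preserve inequalities between matrices. The next two lemmas deal with it.

Fix $0<r<1$, write $\zeta_j=\zeta_j(r)$, and set

$$h(z)=\frac{r+z^2}{1+r},\qquad t(z)=\frac{1-z}{1-r}.$$

On $[0,r]$, the function $h$ is increasing, $t$ is decreasing, and $t\ge1$. Moreover,

$$h(z)-z=\frac{(r-z)(1-z)}{1+r},\qquad t(h(z))=\frac{1-z^2}{1-r^2}. \tag{2.2}$$

Hence $z\le h(z)\le r$ on $[0,r]$, and $\zeta_j$ increases to $r$.

Both lemmas give conditions under which

$$I-G\le t(z)\,(I-T) \tag{2.3}$$

implies

$$I-G^2\le t(h(z))\,(I-T^2). \tag{2.4}$$

The first uses the classical device of bounding a convex function by a tangent and by a chord.

**LEMMA 2.2.** *Let $0\le z\le r$ and $0\le m<1$ satisfy $(1-m)(1-z)\ge(1-r)(1+z)$. Let $T$ and $G$ be symmetric, with $-mI\le T\le rI$ and $\rho(G)<1$. Then (2.3) implies (2.4).*

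*Proof.* Let $\eta=2z/(1+z)$, so that $1-\eta=(1-z)/(1+z)$. For $|x|<1$ and any $a$,

$$\frac{1-a^2}{1-x^2}-(1-\eta)-\eta\,\frac{1-a}{1-x}=\frac{(x-a)\,\big[(1-\eta)(1+x)-(1-a)\big]}{1-x^2}.$$

For $a=z$, the bracket equals $(1-\eta)(x-z)$, so the right-hand side is nonnegative. For $a=r$ and $-m\le x\le r$, the bracket is nonnegative by assumption, so the right-hand side is nonpositive. Therefore

$$\begin{aligned}
(1-r^2)(I-T^2)^{-1}&\le(1-\eta)I+\eta(1-r)(I-T)^{-1}\\
&\le(1-\eta)I+\eta(1-z)(I-G)^{-1}\\
&\le(1-z^2)(I-G^2)^{-1},
\end{aligned}$$

where the middle step is obtained by inverting (2.3). Inverting again gives (2.4). □

The restriction on $z$ can be lifted when $T-G$ is also bounded from below.

**LEMMA 2.3.** *Let $0\le z\le r$, and let $T$ and $G$ be symmetric with $T\le rI$. Then (2.3) implies (2.4) under either of the following assumptions:*

(i) *$T\ge0$ and $I-T\le t(z)(I-G)$;*

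(ii) *$z=\zeta_1$, $T\ge-\zeta_2I$, and $G\le T$.*

*Proof.* Put $D=T-G$, $Y=I-T$, and $\delta=t(z)-1=(r-z)/(1-r)$. Since $1-1/t(z)\le\delta$, the assumptions give

$$-\varepsilon\delta Y\le D\le\delta Y,$$

with $\varepsilon=1$ in case (i) and $\varepsilon=0$ in case (ii). Let $a=1-z/r\in[0,1]$. Then

$$T^2-G^2=(1-a)(TD+DT)+a^2T^2-(D-aT)^2. \tag{2.5}$$

We drop the last term. For the first term we use

$$\begin{aligned}
2r(TD+DT)&=(rI+T)D(rI+T)-(rI-T)D(rI-T)\\
&\le\delta Y\big[(rI+T)^2+\varepsilon(rI-T)^2\big].
\end{aligned}$$

For the second term, $a=\delta(1-r)/r$ and $(1-r)I\le Y$ give $a^2T^2\le(a/r)\,\delta\,YT^2$. Thus $T^2-G^2\le\delta\,Yq(T)$, where

$$q(x)=\frac{z}{2r^2}\big[(r+x)^2+\varepsilon(r-x)^2\big]+\frac{r-z}{r^2}\,x^2 .$$

We claim that $q(x)\le c(1+x)$ on the spectrum of $T$, with $c=(r+z)/(1+r)$. As $q$ is convex, it suffices to check the ends of an interval containing this spectrum. At $x=r$ there is equality. In case (i), the other end is $x=0$, and $q(0)=z\le c$.

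In case (ii), the other end is $x=-y$ with $y=\zeta_2=z+(1-z)z^2$. Here $z=r/(1+r)$, so

$$r-z=rz,\qquad \frac r2\le z\le\frac12,\qquad z^2\le\frac r4,\qquad z\le y\le\min\Big(r,\frac{5z}4\Big),\qquad y\le\frac58.$$

Consequently,

$$(1+r)\,q(-y)=\frac{(r-y)^2}{2r}+y^2\le\frac r8+\frac{25r}{64}<\frac{3r}2\cdot\frac38\le(r+z)(1-y),$$

which proves the claim.

It follows that $T^2-G^2\le\delta c\,(I-T^2)$. Since $1+\delta c=(1-z^2)/(1-r^2)$, this is (2.4). □

Now consider the $(k+1)$-grid cycle on level $\ell$, and replace its exact solve by two steps of an iteration with symmetric iteration matrix $E_0$. The perturbed cycles on levels $\ell-k+1,\dots,\ell$ have the iteration matrices

$$E_j=I-F_{\ell-k+j}(I-E_{j-1}^2),\qquad j=1,\dots,k. \tag{2.6}$$

**THEOREM 2.4.** *Let $1\le k\le\ell$ and $0<r<1$. Assume that $\sigma_k\le\zeta_k(r)$, that one of* (a), (b), (c) *holds, and that $\rho(E_j)\le r$ for $0\le j<k$. Then*

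$$I-T_k^{(\ell)}\le\frac{1-\xi}{1-r}\,(I-E_k), \tag{2.7}$$

*where $\xi=\zeta_k(r)$ in cases* (a) *and* (b)*, and $\xi=\min(\zeta_k(r),\psi(r))$ in case* (c)*.*

*Proof.* Let $G_j=T_j^{(\ell-k+j)}$. These matrices obey (2.6) with $G_0=0$, and $\rho(G_j)\le\sigma_k\le r$. By Lemma 2.1(ii), $E_j\ge-\mu I$ and $G_j\ge-\mu I$ for $j\ge1$.

Since $I\le(1-r^2)^{-1}(I-E_0^2)=t(\zeta_1)(I-E_0^2)$, Lemma 2.1 gives

$$I-G_1\le t(\zeta_1)(I-E_1),\qquad G_1\le E_1. \tag{2.8}$$

*Case* (a). For $k=1$, (2.8) is the result. For $k=2$, one has $\mu\le\sigma_2\le\zeta_2$, so Lemma 2.3(ii) applies to $T=E_1$ and $G=G_1$. It yields $I-G_1^2\le t(\zeta_2)(I-E_1^2)$, and Lemma 2.1(i) gives (2.7).

*Case* (b). We show that, for $1\le j\le k$,

$$I-G_j\le t(\zeta_j)(I-E_j)\qquad\text{and}\qquad I-E_j\le t(\zeta_j)(I-G_j). \tag{2.9}$$

For $j=1$ this follows from (2.8). Suppose that it holds for some $j<k$. Both $E_j$ and $G_j$ have their spectra in $[0,r]$. Lemma 2.3(i) with $z=\zeta_j$ therefore applies to the pair $E_j$, $G_j$ in either order. Lemma 2.1(i) then gives (2.9) for $j+1$.

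*Case* (c). Let $\omega=1-\sqrt{1-r^2}\in[0,r]$. A direct computation shows that $\psi=\psi(r)$ equals $h(\omega)$. Hence $\omega\le\psi\le r$ and

$$(1-\psi)\frac{1-\omega}{1+\omega}=\frac{(1-\omega)^2}{1+r}=1-r. \tag{2.10}$$

We show that $I-G_j\le t(\min(\zeta_j,\psi))(I-E_j)$ for $1\le j\le k$. For $j=1$ this follows from (2.8), because $t$ is decreasing and $I-E_1$ is SPD.

Suppose that it holds for some $j<k$, and put $z=\min(\zeta_j,\omega)\le\min(\zeta_j,\psi)$. Then (2.3) holds for $T=E_j$ and $G=G_j$. Further, $E_j\ge-\psi I$ because $\mu\le\sigma_k\le\psi$. By (2.10) and $z\le\omega$, Lemma 2.2 applies with $m=\psi$. Since $h(z)=\min(\zeta_{j+1},\psi)$, Lemma 2.1(i) completes the induction. □

## 3. Multigrid cycles.

The multigrid cycle on level $\ell>k$ is a perturbed $(k+1)$-grid cycle, with $E_0=T_{\rm MG}^{(\ell-k)}$. This leads to our main result.

**THEOREM 3.1.** *Consider the W-cycle (1.2), where the matrices $A_\ell$ are SPD and the smoothers satisfy (1.1). Let $k\ge1$.*

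(i) *Let $0<r<1$. If $\sigma_k\le\zeta_k(r)$ and one of* (a), (b), (c) *holds, then $\sigma_{\rm MG}\le r$.*

(ii) *If $\sigma_k<\theta_k$, then, with no further assumption,*

$$\sigma_{\rm MG}\le1-\min\Big(\frac{\theta_k-\sigma_k}{k},\ \frac{(1-\sigma_k)^2}{4}\Big)<1. \tag{3.1}$$

*Proof.* (i) We prove $\rho(T_{\rm MG}^{(\ell)})\le r$ by induction on $\ell$. For $\ell\le k$, one has $\rho(T_{\rm MG}^{(\ell)})\le\sigma_k\le r$.

For $\ell>k$, apply Theorem 2.4 with $E_j=T_{\rm MG}^{(\ell-k+j)}$. In all three cases $\sigma_k\le\xi<1$, and hence

$$(1-\xi)I\le I-T_k^{(\ell)}\le\frac{1-\xi}{1-r}\big(I-T_{\rm MG}^{(\ell)}\big).$$

Thus $T_{\rm MG}^{(\ell)}\le rI$. On the other side, $T_{\rm MG}^{(\ell)}\ge-\mu I\ge-rI$ by Lemma 2.1(ii).

(ii) Differentiating (1.4) with respect to $r$ gives

$$\zeta_{j+1}'=\frac{1-\zeta_j^2}{(1+r)^2}+\frac{2\zeta_j}{1+r}\,\zeta_j' .$$

Since $0\le\zeta_j\le r$, it follows that $0\le\zeta_k'\le k$ on $[0,1]$. Hence $\zeta_k(r)\ge\theta_k-k(1-r)$. Also, $\psi(r)\ge1-2\sqrt{1-r}$. If $r$ is the bound in (3.1), both $\zeta_k(r)$ and $\psi(r)$ are therefore at least $\sigma_k$, and case (c) of (i) applies. □

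The bound (3.1) is convenient, but (i) is more accurate. For three grids and arbitrary coarse grid matrices, (i) states that, for $0<r<1$,

$$\sigma_2\le\frac{r(1+3r+r^2)}{(1+r)^3}\quad\Longrightarrow\quad\sigma_{\rm MG}\le r. \tag{3.2}$$

For example, $\sigma_2\le0.40$, $0.53$ and $0.60$ give $\sigma_{\rm MG}\le0.50$, $0.75$ and $0.93$, respectively.

We next show that these results are optimal.

**THEOREM 3.2.** *For every $0<r\le1$ there is a hierarchy with Galerkin matrices and SPD smoothers satisfying $\rho(I-R_\ell A_\ell)<1$, such that $\sigma_k=\zeta_k(r)$ for all $k$ and $\sigma_{\rm MG}=r$. In particular, $\sigma_k=\theta_k$ does not imply uniform convergence.*

*Proof.* Take $n_\ell=\ell+1$, $A_\ell=I$, $\nu_\ell=1$, and let $p_\ell$ append a zero to a vector. With $s=r/(1+r)$, define unit vectors and smoothers by

$$\mathbf v_0=1,\qquad\mathbf v_\ell=\begin{pmatrix}\sqrt{1-s}\;\mathbf v_{\ell-1}\\ \sqrt s\end{pmatrix},\qquad R_\ell=I-\sqrt{\alpha_\ell}\;\mathbf v_\ell\mathbf v_\ell^T,$$

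where $0<\alpha_\ell<1$ and $\alpha_\ell\to1$. By (2.1), $T_j^{(\ell)}=x_j^{(\ell)}\mathbf v_\ell\mathbf v_\ell^T$, with

$$x_0^{(\ell)}=0,\qquad x_j^{(\ell)}=\alpha_\ell\Big(s+(1-s)\big(x_{j-1}^{(\ell-1)}\big)^2\Big).$$

Without the factor $\alpha_\ell$, this is the recursion (1.4). By induction, $0\le x_j^{(\ell)}\le\zeta_j(r)$, and $x_j^{(\ell)}\to\zeta_j(r)$ as $\ell\to\infty$. Hence $\sigma_k=\zeta_k(r)$. The recursion is monotone, so $x_j^{(\ell)}\le x_\ell^{(\ell)}\le r$. Finally, $\zeta_j(r)\to r$ by the first identity in (2.2), which also holds for $r=1$. Thus $\sigma_{\rm MG}=r$. □

Some restriction such as (a), (b) or (c) is needed in Theorem 3.1(i), as the following example with $k=3$ and $r=1/2$ shows. Take $n_\ell=2$, $A_\ell=I$ and $\nu_\ell=1$ on the levels up to $L+1$, with

- $R_\ell=0$ and $p_\ell=\sqrt{2/3}\,I$ for $\ell\le L-2$;
- $R_\ell=0$ and $p_\ell=\operatorname{diag}(\sqrt{2/3},\sqrt{7/5})$ for $\ell=L-1,L$;
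- $R_{L+1}=I-\mathbf v\mathbf v^T$ with $\mathbf v=(\sqrt3/2,\,1/2)^T$, and $p_{L+1}=\sqrt{9/14}\,I$.

Up to level $L$ the iteration matrices are diagonal, and their entries evolve by $x\mapsto\frac13+\frac23x^2$ or $x\mapsto-\frac25+\frac75x^2$. For $j\le3$ the entries lie in $[-2/5,\zeta_3(1/2)]$, where $\zeta_3(1/2)=971/2187>0.443$.

On level $L$, the diagonals $(x_1,x_2)$ of $T_0$, $T_1$, $T_2$ are $(0,0)$, $(1/3,-2/5)$, $(11/27,-22/125)$. That of $T_{\rm MG}$ tends to $(1/2,-0.3965)$ as $L\to\infty$. The corresponding convergence factors on level $L+1$ are

$$1-\tfrac9{14}\Big(1-\tfrac14(3x_1^2+x_2^2)\Big)\approx0.3571,\quad0.4364,\quad0.4421,\quad0.5029 .$$

For large $L$ we thus have $\sigma_3\le\zeta_3(1/2)$ but $\sigma_{\rm MG}>1/2$. Outside the three cases, we obtain the exact threshold $\theta_k$, but we do not determine the best bound on $\sigma_{\rm MG}$.

**Necessity of the criteria.** We use the identity

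$$\frac1{1-x^2}=\frac1{2(1-x)}+\frac1{2(1+x)}. \tag{3.3}$$

With $x=\theta_k$, it gives $(1-\theta_{k+1})^{-1}=(1-\theta_k)^{-1}+(1+\theta_k)^{-1}$. Therefore $1-\theta_k\le2/(k+3)$ for $k\ge1$, and $1-\theta_k\sim2/k$.

**THEOREM 3.3.** *Assume (1.1) and $\sigma_1<1$. Then $\sigma_{\rm MG}<1$ if and only if $\sigma_k<\theta_k$ for some $k\geq 1$. If so, then for all $k$,*

$$\sigma_k\le1-\tfrac12(1-\mu)(1-\sigma_{\rm MG}). \tag{3.4}$$

*Proof.* By Theorem 3.1 and since $\theta_k\to1$, it suffices to show that $\sigma_{\rm MG}<1$ implies (3.4). Let $\tau=2/(1-\mu)$. By (3.3), a symmetric matrix $T$ with spectrum in $[-\mu,1)$ satisfies

$$\tfrac12(I-T)^{-1}+\tfrac14I\le(I-T^2)^{-1}\le\tfrac12(I-T)^{-1}+\tfrac\tau4I. \tag{3.5}$$

Fix a level $i$, and put $E_j=T_{\rm MG}^{(i+j)}$ and $G_j=T_j^{(i+j)}$. By Lemma 2.1(iii), (3.5) applies to these matrices. We claim that $I-E_j\le\tau(I-G_j)$.

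For $j=0$ this holds because $I-E_0\le2I$. If it holds for $j$, then

$$(I-G_j^2)^{-1}\le\tfrac\tau2(I-E_j)^{-1}+\tfrac\tau4I\le\tau(I-E_j^2)^{-1}.$$

Inversion and Lemma 2.1(i) give the claim for $j+1$.

Hence the eigenvalues of $G_j$ lie in $[-\mu,\,1-(1-\sigma_{\rm MG})/\tau]$. The upper end is at least $\mu$, and (3.4) follows. □

This gives a dichotomy. Either the numbers $\sigma_k$ stay bounded away from 1, or $\sigma_k\ge\theta_k\ge1-2/(k+3)$ for every $k\ge1$. For instance, an estimate $\sigma_k\le1-ck^{-\beta}$ with $c>0$ and $\beta<1$, valid for all $k\geq 1$, improves itself to a bound independent of the number of levels.

**A criterion based on the V-cycle.** Published bounds that depend on the number of levels usually concern the V-cycle. They can be used in a similar way. Define

$$Z_0^{(\ell)}=I,\qquad Z_j^{(\ell)}=F_\ell\big(Z_{j-1}^{(\ell-1)}\big).$$

Then $I-Z_j^{(\ell)}$ is the iteration matrix of the V-cycle on level $\ell$ with an exact solve on level $\ell-j$. If $\sigma_1<1$, Lemma 2.1(i) shows by induction that

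$$(1-\sigma_1)^jI\le Z_j^{(\ell)}\le(1+\mu)^jI .$$

Let $\kappa_k\ge1$ be the supremum of $1/\lambda_{\min}(Z_j^{(\ell)})$ over all $\ell$ and all $0\le j\le\min(k,\ell)$. For $k=1$ and $\mu=0$, the condition in the next theorem is again $\sigma_1<1/2$.

**THEOREM 3.4.** *Assume (1.1) and $\sigma_1<1$. Then $\sigma_{\rm MG}<1$ if and only if $\kappa_k<2^k$ for some $k\ge1$. For any such $k$, with $C=(1+\mu)^{k-1}/(1-\mu)$,*

$$\sigma_{\rm MG}\le\max\Big(\mu,\ 1-\frac{\kappa_k^{-1}-2^{-k}}{C}\Big). \tag{3.6}$$

*Proof.* Write $Y_i=I-T_{\rm MG}^{(i)}$, and assume first that $\kappa_k<2^k$. Suppose that $Z_j^{(i)}\le tY_i$ for some $j<k$ and $t\ge1$. By (3.5) and $I\le(1+\mu)^{k-1}(Z_j^{(i)})^{-1}$,

$$\big(I-(T_{\rm MG}^{(i)})^2\big)^{-1}\le\tfrac12(t+C)\,\big(Z_j^{(i)}\big)^{-1}.$$

Inversion and Lemma 2.1(i) yield

$$Z_{j+1}^{(i+1)}\le\tfrac12(t+C)\,Y_{i+1}. \tag{3.7}$$

Let $b=C/(\kappa_k^{-1}-2^{-k})$. We show by induction that $Y_\ell\ge b^{-1}I$, which gives (3.6).

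For $\ell\le k$, apply (3.7) repeatedly from level 0 with $t=C$. This gives $Z_\ell^{(\ell)}\le CY_\ell$, whence $Y_\ell\ge(C\kappa_k)^{-1}I\ge b^{-1}I$. For $\ell>k$, the induction hypothesis allows us to start from level $\ell-k$ with $j=0$ and $t=C+b$. After $k$ steps,

$$\kappa_k^{-1}I\le Z_k^{(\ell)}\le(C+2^{-k}b)\,Y_\ell=b\,\kappa_k^{-1}Y_\ell .$$

Conversely, let $r=\sigma_{\rm MG}<1$. Then $Y_i\le(1+r)I$ and $I-(T_{\rm MG}^{(i)})^2\le(1+r)Y_i$. By Lemma 2.1(i) and induction on $j$, one has $Y_{i+j}\le(1+r)^{j+1}Z_j^{(i+j)}$. Hence $\kappa_k\le(1+r)^{k+1}/(1-r)$, which is less than $2^k$ for large $k$. □

Thus any polynomial bound on $\kappa_k$ implies uniform convergence of the W-cycle, provided $\sigma_1<1$.

As an illustration, take linear finite elements for $-\nabla\cdot(a\nabla u)=f$ on a polygon, with homogeneous Dirichlet conditions. Let the triangulations $\mathcal T_\ell$ arise from $\mathcal T_0$ by joining edge midpoints, and let $a>0$ be constant on each triangle of $\mathcal T_0$. Use natural prolongations, Galerkin matrices, and one Gauss–Seidel sweep in any order. The sweep may visit all nodes, or only the new nodes of each level as in the hierarchical basis multigrid method [1]. Then

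$$\kappa_k\le1+ck^2, \tag{3.8}$$

where $c$ depends only on the smallest angle of $\mathcal T_0$. This type of estimate is due to [1, 17]. We recall a derivation, in which $\|\cdot\|$ is the energy norm and $c$ is a generic constant of the same kind.

The V-cycle on levels $\ell-j,\dots,\ell$ is a symmetrized successive subspace correction. Its subspaces are the spans of the relaxed nodal functions, from fine to coarse, followed by the space of level $\ell-j$. Let $\Pi_m$ be the energy projections onto them. The identity of Xu and Zikatanov [14] states that

$$\frac1{\lambda_{\min}(Z_j^{(\ell)})}=1+\sup_{\|v\|=1}\ \inf_{\sum v_m=v}\ \sum_m\Big\|\Pi_m\sum_{m'>m}v_{m'}\Big\|^2,$$

where $v_m$ ranges over the $m$th subspace.

Choose the hierarchical decomposition of $v$, and let $J_i$ be nodal interpolation on $\mathcal T_i$. If $m$ corresponds to a node of level $i$, the inner sum is a function $w$ of level $i$ that agrees at each node with $J_iv$ or with $J_{i-1}v$. On each triangle of $\mathcal T_{i-1}$, the oscillation of $w$ is therefore at most that of $J_iv$. By shape regularity, its energy on that triangle is at most $c$ times that of $J_iv$. Since $\Pi_m$ is local, the nodes of level $i$ together contribute at most $c\|J_iv\|^2$.

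Finally, Yserentant's estimate [17] gives $|J_iv|_{H^1(K)}^2\le c(\ell-i+1)|v|_{H^1(K)}^2$ on each $K\in\mathcal T_i$. Multiplying by the constant $a|_K$ and summing over $K$ and $i$ proves (3.8).

Here $\mu=0$ and $\sigma_1=1-1/\kappa_1<1$. By Theorem 3.4, the W-cycle has a convergence factor bounded below 1 in terms of the smallest angle alone. No comparison of the two-grid factor with $1/2$ is required.

**Comparison with Notay's analysis.** Suppose that $\sigma_1\le r/(1+r)$ with $0<r<1$, so that (1.3) gives the bound $r$. If $\rho(T_{j-1}^{(\ell-1)})\le\zeta_{j-1}$, Lemma 2.1 yields

$$I-T_j^{(\ell)}\ge(1-\zeta_{j-1}^2)(1-\sigma_1)I\ge(1-\zeta_j)I,\qquad T_j^{(\ell)}\ge-\sigma_1I\ge-\zeta_jI.$$

Hence $\sigma_k\le\zeta_k(r)$ for all $k$. In cases (a) and (b), Theorem 3.1(i) is therefore never worse than (1.3). It is strictly better whenever $\sigma_k<\zeta_k(r)$. It does require information on more than two grids, but Theorem 3.2 shows that (1.3) cannot be improved from $\sigma_1$ alone.

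The gain cannot be recovered by using a different two-grid factor on each level, as in the recursion [9, eq. (3.2)]. In the proof of Theorem 3.2, take $\alpha_\ell=1$ and let $s$ alternate between $3/5$ and $0$ from one level to the next. Form the direct sum of the two such hierarchies of opposite parity. The two-grid factor is then $3/5$ on every level, and the recursion of [9] becomes $x\mapsto\frac35+\frac25x^2$, whose iterates tend to 1. But $\sigma_2=3/5$, so (3.2) gives $\sigma_{\rm MG}\le0.93$.

**Comparison with the analysis of Xu and Zhang.** For Galerkin matrices and strictly convergent smoothers, the upper bound of [15, Thm. 3.2(i)] gives, in our notation,

$$\rho(T_{\rm MG}^{(\ell)})\le\rho(T_{\rm TG}^{(\ell)})+\Big(\|S_\ell\|_2^2-\rho(T_{\rm TG}^{(\ell)})\Big)\,\rho(T_{\rm MG}^{(\ell-1)})^2 .$$

This improves on [9] by replacing 1 with $\|S_\ell\|_2^2$. On fine grids, however, $\|S_\ell\|_2$ typically tends to 1. The recursion then tends to that of [9], with its threshold $1/2$. Theorem 3.1 needs no information on the smoother beyond (1.1), and its thresholds exceed $1/2$ for every $k\ge2$.

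**Comparison with analyses based on a bounded level difference.** Bounds for V-cycles on $k+1$ consecutive grids are also the hypothesis in [5, 10, 12]. There, a Chebyshev or Krylov iteration is inserted every $k$ levels, and the number of inner steps must be large enough relative to that bound. Those results give sufficient conditions for these modified cycles. Theorems 3.3 and 3.4 concern the standard W-cycle, which has no parameter to choose. When the two-grid methods converge uniformly, their conditions are both necessary and sufficient.

## REFERENCES

[1] R. E. Bank, T. F. Dupont, and H. Yserentant, *The hierarchical basis multigrid method*, Numer. Math., 52 (1988), pp. 427–458.

[2] D. Braess, *Finite Elements*, Cambridge University Press, Cambridge, UK, 1997.

[3] D. Gosset and E. Mozgunov, *Local gap threshold for frustration-free spin systems*, J. Math. Phys., 57 (2016), 091901.

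[4] W. Hackbusch, *Multi-grid Methods and Applications*, Springer-Verlag, Berlin, 1985.

[5] X. Hu, P. S. Vassilevski, and J. Xu, *Comparative convergence analysis of nonlinear AMLI-cycle multigrid*, SIAM J. Numer. Anal., 51 (2013), pp. 1349–1369.

[6] S. Knabe, *Energy gaps and elementary excitations for certain VBS-quantum antiferromagnets*, J. Stat. Phys., 52 (1988), pp. 627–638.

[7] A. Napov and Y. Notay, *When does two-grid optimality carry over to the V-cycle?*, Numer. Linear Algebra Appl., 17 (2010), pp. 273–290.

[8] C. Niu, Y. He, and X. Hu, *Rejuvenating AMLI-cycle: From Chebyshev polynomials to momentum acceleration*, arXiv:2006.16986.

[9] Y. Notay, *Convergence analysis of perturbed two-grid and multigrid methods*, SIAM J. Numer. Anal., 45 (2007), pp. 1035–1044.

[10] Y. Notay and P. S. Vassilevski, *Recursive Krylov-based multigrid cycles*, Numer. Linear Algebra Appl., 15 (2008), pp. 473–487.

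[11] U. Trottenberg, C. W. Oosterlee, and A. Schüller, *Multigrid*, Academic Press, London, 2001.

[12] P. S. Vassilevski, *Hybrid V-cycle algebraic multilevel preconditioners*, Math. Comp., 58 (1992), pp. 489–512.

[13] R. Wienands and C. W. Oosterlee, *On three-grid Fourier analysis for multigrid*, SIAM J. Sci. Comput., 23 (2001), pp. 651–671.

[14] J. Xu and L. Zikatanov, *The method of alternating projections and the method of subspace corrections in Hilbert space*, J. Amer. Math. Soc., 15 (2002), pp. 573–597.

[15] X. Xu and C.-S. Zhang, *Convergence analysis of inexact two-grid methods: A theoretical framework*, SIAM J. Numer. Anal., 60 (2022), pp. 133–156; arXiv:2007.12747.

[16] X. Xu and C.-S. Zhang, *A new analytical framework for the convergence of inexact two-grid methods*, SIAM J. Matrix Anal. Appl., 43 (2022), pp. 512–533; arXiv:2007.12754.

[17] H. Yserentant, *On the multi-level splitting of finite element spaces*, Numer. Math., 49 (1986), pp. 379–412.
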